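# Reconstruction from Sensor Observations: One Erased Bit Costs an Exponential, One Erased Trit Admits No Computable Size Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In sensor-identification in the limit, an automaton for what the sensor observes has to be turned into a grammar for a language observation-equivalent to the target. We study the cost of this step for targets that end each action sequence with one of two visible outcomes and are uniquely determined, among such targets, by their observations. If every observation leaves at most two candidates, an $n$-state observation automaton yields a target automaton with $2^{O(n^2)}$ states. For the sensor that erases one bit per word, the worst case is $2^{\Theta(n)}$. For the sensor that erases one *ternary* symbol per word, no computable function of $n$ bounds the size, even of a context-free grammar. For this sensor, uniqueness is also undecidable, and reconstruction in time polynomial in input and target size is impossible unless NP = RP. The same lower bounds hold for two erased bits.

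**Keywords:** inference of regular languages, sensor models, non-recursive trade-offs

## 1. Motivation

We prove lower bounds for *sensor-identification in the limit from positive data*, a paradigm due to Fu et al. (2014). The learner sees the words of a language through a sensor whose configuration follows one of a regular set of schedules. It must converge to a grammar for an *observation-equivalent* language. The algorithm of Fu et al. has two stages. State merging first produces a DFA $A$ for the observations. Their Lemma 7 then relabels the transitions of $A$ to obtain a hypothesis with no more states than $A$.

The second stage cannot work in general, because inequivalent targets can have the same observations. An example after Lemma 4 below shows this, and refutes their Lemma 7 and Theorem 8 as stated. We ask how much can be recovered when the learner is handed $A$ and promised that the observations determine the target.

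Our targets describe an environment in which every sequence of actions ends deterministically in success or failure. The outcome is visible, but some actions may be blurred. With a perfect sensor, the regular targets of this kind are identified from positive data by the state-merging algorithm RPNI (Oncina and García, 1992), since failures serve as negative examples.

The cost of reconstruction depends on the *ambiguity* of the sensor, the largest number of action sequences that fit one observation. A *blinking* sensor is exact except at a fixed number of steps, which may fall anywhere in the word. Every blinking sensor falls in one of the two columns below, where $n$ is the number of states of $A$.

| | Any sensor of ambiguity at most 2 | Any blinking sensor of ambiguity at least 3 |
|---|---|---|
| Hypothesis size for a determined regular target | $2^{O(n^2)}$ DFA states; $2^{\Theta(n)}$ for one erased bit | no computable bound, even for context-free grammars |
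| Reconstruction in time polynomial in $n$ and the target size | yes | no, unless NP = RP |
| Whether a given regular target is determined | decidable | undecidable |

Two lines of earlier work are closest. Boros et al. (1999) study finite lists of labelled examples with missing bits. There, consistency is tractable with one missing bit per example and NP-complete with two. Barceló et al. (2023) prove that it is undecidable whether an automatic graph has a regular 2-colouring, and Cuvelier and Morvan (2026) give a dichotomy for homomorphism problems on automatic structures. Our use of a reversible machine with growing counters follows Barceló et al., and the history track is from Bennett (1973). Non-recursive size trade-offs go back to Meyer and Fischer (1971), and we derive ours from the halting problem in the manner of Hartmanis (1980).

The reductions in both lines of work choose which constraints to impose. Here the sensor is fixed and every possible observation is available, so there are constraints everywhere. At ambiguity two this makes reconstruction tractable, although it is a kind of 2-colouring problem on an automatic graph. Our main construction shows that, from ambiguity three on, all unwanted constraints can be satisfied by auxiliary words whose own outcomes remain determined.

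## 2. Main results

We write $\lambda$ for the empty word and $\oplus$ for addition modulo 2. All DFAs are complete. A set of tuples of equally long words is *automatic* if it is regular over the product alphabet. Automatic relations are effectively closed under Boolean operations, projection and monadic second-order (MSO) definitions (Büchi, 1960). The size of a grammar is the total length of its productions. The sensor is always fixed, and constants may depend on it.

**Definition 1 (Sensor model; Fu et al., 2014)** *A sensor over a finite alphabet $X$ of actions consists of a finite set $\Theta$ of configurations, an equivalence relation $\sim_\theta$ on $X$ for each $\theta\in\Theta$, and a regular set $L_\Theta\subseteq\Theta^*$ of schedules. We assume there is a schedule of every length.*

A configuration is *exact* if its relation is equality. A schedule $u$ and a word $x$ of the same length $\ell$ give the *view*
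$$\hat w=(u_1,[x_1]_{u_1})\cdots(u_\ell,[x_\ell]_{u_\ell}).$$
Its *cell* $[\hat w]=[x_1]_{u_1}\cdots[x_\ell]_{u_\ell}$ is the set of action words that fit it. The *ambiguity* of the sensor is the supremum of the sizes of its cells.

**Definition 2 (Environment)** *An environment is a function $f:X^*\to\{0,1\}$. Its language and its observation language are*
$$L_f=\{x{+}\mid f(x)=1\}\cup\{x{-}\mid f(x)=0\},$$
$$K_f=\{\hat w{+}\mid 1\in f([\hat w])\}\cup\{\hat w{-}\mid 0\in f([\hat w])\},$$
*where $\hat w$ ranges over views. The environment is* regular *if $f^{-1}(1)$ is regular, and then $|f|$ is the number of states of the minimal DFA for $f^{-1}(1)$. It is* determined *if no other environment $g$, regular or not, has $K_g=K_f$.*

To place this in the framework of Fu et al., take $\Sigma=X\cup\{+,-\}$, make the two outcomes singleton classes, and append an exact configuration to every schedule. Up to notation, $K_f$ is then their language $L_{\mathsf{sensor}}$ for the target $L_f$. Two languages are *observation-equivalent* in their sense if every word of either language has a partner in the other which no schedule distinguishes from it.

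A view, or its cell, is *mixed* if both outcomes follow it in $K_f$. Otherwise it is *constant*, and $K_f$ reveals the value of $f$ on the cell.

**Definition 3 (Blinking sensor)** *Let $\theta$ be a configuration and $h\ge1$. The sensor $\mathsf{blink}(\theta,h)$ has the configuration $\theta$ and one further, exact, configuration. Its schedules are the words $u$ with exactly $\min(h,|u|)$ occurrences of $\theta$.*

If the largest class of $\sim_\theta$ has $q$ elements, the ambiguity is $q^h$. When $X$ is a single class, the sensor erases $h$ symbols.

**Lemma 4** *Under $\mathsf{blink}(\theta,h)$, a language observation-equivalent to $L_f$ agrees with $L_f$ on all words of length greater than $h+1$.*

**Proof.** Each position of such a word is read exactly under some schedule. So the only possible partner of the word is the word itself. □

For example, let $X=\{0,1\}$ and erase one bit. Let $f$ be the parity function, and let $g$ be the complement of parity on nonempty words, with $g(\lambda)=0$. Every nonempty view is mixed for both, so $K_f=K_g$. By Lemma 4, no language is observation-equivalent to both $L_f$ and $L_g$. Thus the class $\{L_f,L_g\}$ is identifiable by state merging but not sensor-identifiable.

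Determined environments are free of this obstacle. We begin with the sensors for which they can be reconstructed.

**Theorem 5 (Ambiguity two)** *Fix a sensor of ambiguity at most two. Let $f$ be an environment such that $K_f$ is accepted by an $n$-state DFA $A$.*

1. *If $f$ is determined, then it is regular and $|f|\le 2^{O(n^2)}$.*
2. *If $f$ is determined, its minimal DFA can be computed from $A$ in time polynomial in $n+|f|$.*
3. *It is decidable from $A$ whether $f$ is determined.*

**Proof.** Each schedule has at most one inexact position, since two would give a cell of size at least four. For $1\le i\le\ell$, let $G_{\ell,i}$ be the graph on $X$ that joins distinct letters when some schedule of length $\ell$ confuses them at position $i$. The two-element cells in $X^\ell$ are then exactly the sets $\{pas,pbs\}$ with $|p|=i-1$ and $ab$ an edge of $G_{\ell,i}$. Regard these cells as the edges of a graph on $X^\ell$. Its components are the products of components of the $G_{\ell,i}$.

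*Determinedness.* We claim that $f$ is determined if and only if every component contains a constant cell. If $K_g=K_f$, then $f\oplus g$ has equal values at the ends of each edge and vanishes on constant cells. This proves sufficiency. If some component has no constant cell, complementing $f$ on that component leaves $K_f$ unchanged. This proves necessity.

Call $(y,\hat w)$ a *witness* for $x$ if $y$ is in the component of $x$, $y\in[\hat w]$, and $\hat w$ is constant. So $f$ is determined exactly when every word has a witness.

*A formula for $f$.* Let $r(x)$ be the lexicographically least word in the component of $x$. The *canonical path* from $r(x)$ to $x$ corrects the positions from left to right, following at position $i$ the lexicographically least shortest path in $G_{\ell,i}$. Let $\psi(x)$ be the parity of the number of mixed edges on this path. Then $f(x)=f(r(x))\oplus\psi(x)$. Hence any witness $(y,\hat w)$ for $x$ whose view has value $b$ gives
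$$f(x)=b\oplus\psi(y)\oplus\psi(x).\tag{1}$$

*Automata.* Consider two relations that depend only on the sensor:

- $R_1(x,\hat w)$: the cell of $\hat w$ is an edge of the canonical path to $x$, and $\hat w$ is the lexicographically least view with that cell.
- $R_2(x,y,\hat w)$: $y$ is in the component of $x$ and in the cell of the view $\hat w$.

For each of the finitely many graphs $G$ on $X$, the condition $G_{\ell,i}=G$ is an MSO property of the position $i$. So both relations are automatic.

Take the product of a DFA for $R_1$ with $A$, and accept when $R_1$ holds and $\hat w$ is mixed. This DFA has $O(n)$ states. While reading $x$, record for each state the parity of the number of second tracks that lead to it. This vector can be updated letter by letter, and its sum over the accepting states is $\psi(x)$. We obtain a DFA $D$ for $\psi$ whose states are vectors of $O(n)$ bits.

Similarly, the product of a DFA for $R_2$ with $A$ is a DFA $E$ with $O(n)$ states. Its state tells whether $(y,\hat w)$ is a witness for $x$ and, if so, gives the value $b$.

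A DFA for $f$ stores the state $D(x)$ and a table. For each state of $E$ reached by some triple $(x,y,\hat w)$, the table holds $D(y)$ for one such triple. On a new letter, extend each entry in all possible ways. For each resulting state of $E$, keep the least resulting state of $D$. If $f$ is determined, some entry at the end of the input comes from a witness, and (1) gives $f(x)$. The stored data take $O(n^2)$ bits, which proves part 1.

The words that have a witness form an effectively regular set. Testing whether this set is $X^*$ proves part 3.

*Running time.* The algorithm of Angluin (1987) learns a minimal DFA with $m$ states from membership and equivalence queries. Its hypotheses have at most $m$ states, and its running time is polynomial in $m$ and the length of the longest counterexample. We answer a membership query for $x$ by simulating the DFA above, in time polynomial in $n+|x|$.

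For a hypothesis $g$, the subset construction gives a DFA for $K_g$ with $O(|g|^2)$ states, because at most two words fit any prefix of a view. Compare this DFA with $A$. If they agree, then $g=f$, as $f$ is determined. Otherwise a shortest disagreement gives a view of polynomial length whose cell contains a word on which $f$ and $g$ differ. Two membership queries find that word. This proves part 2. □

**Proposition 6 (One erased bit)** *Let $X=\{0,1\}$ and let the sensor erase one symbol. The largest $|f|$, over determined $f$ such that $K_f$ has an $n$-state DFA, is $2^{\Theta(n)}$.*

**Proof.** Write the nonempty views as words over $\{0,?,1\}$ with exactly one $?$, and order the letters by $0<{?}<1$. Here $f(x)=f(0^{|x|})\oplus\psi(x)$, and $\psi$ has a DFA with $2^{O(n)}$ states. For the upper bound it suffices to compute $\ell\mapsto f(0^\ell)$ with $3^n$ states.

Let $e$ be the lexicographically least constant view of length $\ell$, with value $b$. Let $y$ be $e$ with $?$ replaced by $0$. The canonical path to $y$ has $|e|_1$ edges, where $|e|_1$ counts the ones in $e$. Their views all precede $e$, so they are mixed. Hence $f(0^\ell)\equiv b+|e|_1 \pmod 2$.

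Call a state of $A$ constant if exactly one outcome letter leads from it to acceptance, and give it the corresponding value. For a state $s$, let $e$ be the least word of length $\ell$ over $\{0,?,1\}$ leading from $s$ to a constant state, with value $b$. Put $o_\ell(s)=(b+|e|_1)\bmod 2$, or $o_\ell(s)=\bot$ if there is no such word.

To find $o_{\ell+1}(s)$, take the least letter $a$ with $o_\ell(\delta(s,a))\ne\bot$, and flip that entry if $a=1$. If there is no such letter, the result is $\bot$. So the vector $o_\ell\in\{0,1,\bot\}^n$ determines $o_{\ell+1}$, and its entry at the initial state is $f(0^\ell)$.

For the lower bound, let $f_m(x)$ be the parity of $x$ with position $\max(1,|x|-m+1)$ left out, and let $f_m(\lambda)=0$. A view $p\,?\,s$ is constant exactly when $|s|=m-1$, or when $p=\lambda$ and $|s|<m$. Its value is then the parity of $ps$. So $K_{f_m}$ has a DFA with $O(m)$ states. Every length has a constant view, so $f_m$ is determined.

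If two even-weight words of length $m$ differ at position $i$, appending $0^{i-1}$ gives them different values. Hence $|f_m|\ge 2^{m-1}$. □

For the lower bounds, fix a sensor $\mathsf{blink}(\theta,h)$ of ambiguity $q^h\ge3$. We first show that its observations can express colouring problems inside the binary cube.

**Definition 7 (Cube instance)** *A cube instance consists of regular sets $U_0,U_1,U_2\subseteq\{0,1\}^*$. Its vertices are the words of $U=U_0\cup U_1\cup U_2$. Two vertices are adjacent if they have equal length and differ in exactly one position. The* list *of $y$ is $\{c\mid y\in U_c\}$. A* colouring *assigns to each vertex a colour from its list so that adjacent vertices get different colours. The instance is* rigid *if no two colourings differ at exactly one vertex.*

Let $Y$ be a largest class of $\sim_\theta$, and name two of its letters $0$ and $1$. A *block* is a word in $Y^h$. The blocks $0^h$ and $1^h$ are *clean* and the others are *dirty*. Since $q^h\ge3$, a dirty block exists, and we can fix three distinct blocks $\beta_0,\beta_1,\beta_2$. For $y=y_1\cdots y_\ell\in\{0,1\}^*$, put
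$$\langle y,c\rangle=0^h\,0^h\,y_1^h\cdots y_\ell^h\,\beta_c .$$
The first two blocks form the *header*.

**Lemma 8** *From a rigid cube instance one can compute a DFA $A$ with the following properties.*

1. *There is a bijection $\chi\mapsto f_\chi$ from colourings to environments with observation language $L(A)$. For $y\in U$, $f_\chi(\langle y,c\rangle)=1$ if and only if $\chi(y)=c$.*
2. *If the colour classes of $\chi$ are regular, then $f_\chi$ is effectively regular.*
3. *If the sets $U_c$ are finite and explicitly listed, then $A$ is computed in polynomial time and every $|f_\chi|$ is polynomially bounded.*

**Proof.** Partition $X^*$ into three regular sets:

- $V=\{\langle y,c\rangle\mid y\in U_c\}$;
- $W$, the words obtained from a word of $V$ by replacing one block, other than the last, by a dirty block;
- $Z$, all remaining words.

Let $A$ accept the effectively regular language
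$$K=\{\hat w{+}\mid [\hat w]\not\subseteq Z\}\cup\{\hat w{-}\mid[\hat w]\not\subseteq W\}.$$
Let $f_\chi$ be the indicator function of $W\cup\{\langle y,\chi(y)\rangle\mid y\in U\}$. The map $\chi\mapsto f_\chi$ is injective, and part 2 is immediate.

*Every $f_\chi$ has observation language $K$.* On a cell that misses $V$, the function $f_\chi$ is 1 on $W$ and 0 on $Z$, in agreement with $K$. A cell that meets $V$ has both outcomes in $K$, so we must show that $f_\chi$ takes both values on it. Let the cell contain $v=\langle y,c\rangle\in V$, and let $I$ be its set of $h$ blurred positions. The cell consists of all words over $Y$ that agree with $v$ outside $I$.

We first find the value 1. If $I$ is the last block, the cell contains $\langle y,\chi(y)\rangle$. Otherwise $I$ meets an earlier block, and we can make that block dirty while changing nothing else. This is clear if $I$ is the whole block. If it is not, then $h\ge2$ and changing one letter suffices. The resulting word is in $W$.

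For the value 0 there are three cases.

- If $I$ meets the last block, the cell contains two words that agree with $v$ outside that block. Neither is in $W$, and at most one is $\langle y,\chi(y)\rangle$.
- If $I$ meets two earlier blocks, then $h\ge2$. Changing one letter in each makes both dirty and gives a word of $Z$.
- Otherwise $I$ is a single earlier block. Let $v'$ be $v$ with the other clean block there. Neither word is in $W$. If both had value 1, then $v'=\langle y',c\rangle$ for a neighbour $y'$ of $y$ with $\chi(y')=\chi(y)=c$, which is impossible.

*Every $g$ with $K_g=K$ is some $f_\chi$.* We use the following consequence of the definitions.

$(\ast)$ If a word of $V\cup W$ has a header block different from $0^h$, then replacing that block by $0^h$ gives a word of $V$.

In particular, every word of $V\cup W$ has a header block equal to $0^h$.

Each $z\in Z$ lies in a cell contained in $Z$. If $z$ is not a concatenation of at least three blocks, any cell through $z$ will do. If it is, and neither header block is $0^h$, blur the last block. If some header block is $0^h$, blur that block. The other words of this cell are in $Z$ by $(\ast)$, since $z\notin V$. A cell contained in $Z$ lacks the outcome $+$, so $g=0$ on $Z$.

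For $w\in W$, blur a header block equal to $0^h$. By $(\ast)$, all other words of the cell are in $Z$. The cell has the outcome $+$, so $g(w)=1$.

For $y\in U$, let $S(y)$ be the set of colours $c$ in its list with $g(\langle y,c\rangle)=1$. Blurring the last block of $\langle y,c\rangle$ gives a cell that has the outcome $+$ and misses $W$. Hence $S(y)\neq\emptyset$.

If $y,y'\in U_c$ are adjacent, blur the block where $\langle y,c\rangle$ and $\langle y',c\rangle$ differ. This cell consists of these two words and words of $W$, and it has the outcome $-$. Hence $c\notin S(y)\cap S(y')$.

It follows that every choice of one colour from each $S(y)$ is a colouring. By rigidity, each $S(y)$ is a singleton $\{\chi(y)\}$, and so $g=f_\chi$. This proves part 1.

For part 3, the set $V\cup W$ can be listed in polynomial time, and a prefix tree bounds $|f_\chi|$. A word of length $\ell\ge h$ has at most $\ell^h$ views, so the views whose cells meet $V\cup W$ can also be listed in polynomial time. All other views have only the outcome $-$. The product of a prefix tree with a fixed DFA for the set of views therefore gives $A$. □

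Next we remove the restriction to the geometry of the cube.

**Definition 9 (System)** *A system consists of a finite alphabet $\Gamma$, a regular set $P\subseteq\Gamma^+$ of variables, a regular set $P_0\subseteq P$, and an automatic relation $N\subseteq P^3$. A* solution *is a map $\phi:P\to\{0,1\}$ that is zero on $P_0$ and takes both values on every triple in $N$.*

**Lemma 10** *From a system one can compute a DFA $A$, words $\alpha,\beta\in X^*$ with $|\alpha|>h$, and a morphism $\mu:\Gamma^*\to X^*$ with the following properties.*

1. *The formula $\phi(x)=g(\alpha\,\mu(x)\,\beta)$ defines a bijection from the environments $g$ with $K_g=L(A)$ to the solutions $\phi$.*
2. *If $\phi^{-1}(1)$ is regular, then the corresponding $g$ is effectively regular.*
3. *If all variables are single letters and the system is explicitly listed, the computation takes polynomial time and every such $|g|$ is polynomially bounded.*

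**Proof.** We build a graph with lists and then embed it in the cube. Indices and colours are taken modulo 3.

The *nodes* are words over the disjoint union $\Delta=\{\star,0,1,2\}\cup\Gamma\cup\Gamma^3$. For each $x\in P$ there is a triangle on the nodes $0x,1x,2x$. Now let $t=(x_0,x_1,x_2)\in N$, read as a word of length $\ell$ over $\Gamma^3$. Let $t_{i,j}$ be the symbol $i$ followed by $t$, with the first $j$ letters of $t$ replaced by their coordinates of index $i$. For each $i$, add the path
$$\star t,\quad t_{i,0},\quad t_{i,1},\quad\dots,\quad t_{i,\ell}=i\,x_i .$$
Paths from different triples may merge. However, both $i$ and $x_i$ can be read from any node $t_{i,j}$.

Subdivide every edge by a *midpoint*, and assign lists as follows, where $\Lambda_i=\{i,i+1\}$.

- A node $\star t$ gets all three colours.
- A node beginning with $i$, and a midpoint on a path of index $i$, get $\Lambda_i$.
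- The midpoint between $ix$ and $i'x$ gets $\Lambda_{i''}$, where $i''$ is the third index.
- For $x\in P_0$, the list of $0x$ is reduced to $\{0\}$.

Before this last reduction, a subdivided triangle is a hexagon whose lists, in one cyclic order, are $\Lambda_0,\Lambda_1,\Lambda_2,\Lambda_0,\Lambda_1,\Lambda_2$. Call $i$ the *low* and $i+1$ the *high* colour of $\Lambda_i$. A high vertex forces the next one to be high. So the hexagon is all low or all high, and both choices are proper. Put $\phi(x)=0$ or $1$ accordingly. The reduced lists say that $\phi$ is zero on $P_0$.

Colours alternate along the subdivided paths. Thus $t_{i,j}$ must have colour $i+\phi(x_i)$, and each midpoint on its path must have colour $i+1-\phi(x_i)$. These requirements agree where paths merge.

The neighbours of $\star t$ therefore have the colours $i+1-\phi(x_i)$ for $i=0,1,2$. If the three values of $\phi$ are equal, all three colours occur and $\star t$ cannot be coloured. Otherwise $\phi(x_i)=0$ and $\phi(x_{i+1})=1$ for some $i$, so two neighbours share a colour. No colour lies in all three lists $\Lambda_i$, so exactly one colour is left for $\star t$.

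Hence colourings correspond bijectively to solutions. Distinct colourings differ on a whole hexagon.

For the embedding, let the morphism $\gamma$ send the letters of $\Delta$ to the distinct unit vectors of $\{0,1\}^{|\Delta|}$. Encode a node $z$ by $\gamma(z)$. Encode the midpoint of an edge $zz'$ by the bitwise OR of $\gamma(z)$ and $\gamma(z')$. The ends of every edge differ in exactly one letter, so the code of a midpoint has exactly one segment of weight two and determines the edge.

Among codes of a given length, all nodes have the same weight and all midpoints have weight one greater. So two codes can be adjacent only if one is a node and the other a midpoint. Deleting a 1 from a midpoint gives a node only if the 1 lies in the segment of weight two, and then it gives an end of the edge. Adjacency in the cube is therefore exactly adjacency in the subdivided graph.

The sets of codes allowing each colour are effectively regular, since $P$, $P_0$ and $N$ are. We thus have a rigid cube instance, and we apply Lemma 8. Now $\phi(x)=1$ exactly when $0x$ has colour 1, that is, when $g(\langle\gamma(0x),1\rangle)=1$. This word has the form $\alpha\mu(x)\beta$, which proves part 1.

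The colour of each vertex is a fixed function of its kind and of the values of $\phi$ on at most three variables. These variables are read from the code segment by segment. So the colour classes are effectively regular when $\phi^{-1}(1)$ is regular, which proves part 2. In the case of part 3, there are $O(|\Gamma|^3)$ vertices, with codes of length $O(|\Gamma|^3)$. □

**Theorem 11 (Main result)** *Fix a blinking sensor of ambiguity at least three.*

1. *There is no computable function $\rho$ with the following property: whenever $f$ is regular and determined and $K_f$ has an $n$-state DFA, some language observation-equivalent to $L_f$ has a context-free grammar of size at most $\rho(n)$.*
2. *There is a determined environment $f$ such that $K_f$ is regular but no language observation-equivalent to $L_f$ is context-free.*
3. *It is undecidable whether a regular environment, given by its DFA, is determined.*
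4. *Unless* NP = RP, *no algorithm that is given an $n$-state DFA for $K_f$, with $f$ regular and determined, outputs a context-free grammar for a language observation-equivalent to $L_f$ in time polynomial in $n+|f|$.*

**Proof.** Systems can express equations and both constants. Give every variable $x$ a copy $x'$ over a disjoint alphabet, and add the triple $(x,x,x')$, which forces $\phi(x')=1-\phi(x)$. Then the triple $(x',x',y)$ expresses $\phi(x)=\phi(y)$, and putting $x'$ in $P_0$ expresses $\phi(x)=1$. The copies affect neither the number of solutions nor their regularity.

Let $M$ be a deterministic Turing machine, started on a blank one-way infinite tape. A *record* is a nonempty word with four tracks, each padded with blanks on the right. The first track holds a configuration of $M$, the second a sequence of transitions, and the third and fourth hold strings of ones. No relation among the tracks is required, so the records form a regular set.

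Write $w\to \tilde w$ if $\tilde w$ arises from $w$ by the following changes, all of which must fit within the length of $w$:

- perform the next transition of $M$ on the first track;
- append that transition to the second track;
- append $11$ to the third track and $111$ to the fourth.

This relation is automatic. Each record has at most one successor. It also has at most one predecessor, since the last listed transition tells how to undo the step. The second track grows at each step, so the records split into disjoint finite paths.

A record is *initial* if it holds the starting configuration and its other tracks are blank. Initial records have no predecessor. Let $B$ be the set of records reachable from initial ones, and let $T\le\infty$ be the running time of $M$. The first $t$ steps fit exactly when the length is at least $\max(1,3t)$. Hence
$$B=\bigcup_{t\in\mathbb N,\ t\le T} w_t\,\square^*,$$
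where $w_t$ is a single record and $\square$ is the letter that is blank on all tracks.

Define a morphism $\eta$ that sends a letter to $a$, $b$ or $c$ according to whether three, two or one of its last three tracks are nonblank, and erases the other letters. Then
$$\eta(B)=\{a^tb^tc^t\mid t\in\mathbb N,\ t\le T\}.\tag{2}$$

*Parts 1 and 2.* Take the records as variables, and require $\phi(w)=\phi(\tilde w)$ whenever $w\to\tilde w$. Require $\phi=1$ on initial records, and $\phi=0$ on all other records without a predecessor. The unique solution is the indicator function of $B$. By Lemma 10, we can compute a DFA $A_M$ that accepts the observation language of exactly one environment $f_M$. So $f_M$ is determined. If $M$ halts, then $B$ is regular, and hence so is $f_M$.

For any context-free grammar $G$ over $\Sigma$, the standard closure constructions compute a context-free grammar for
$$J(G)=\eta\big(\{w\mid w\text{ is a record and }\alpha\,\mu(w)\,\beta{+}\in L(G)\}\big).$$
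If $L(G)$ is observation-equivalent to $L_{f_M}$, then $J(G)=\eta(B)$ by Lemma 4. When $M$ does not halt, the language (2) is not context-free. This proves part 2.

Now suppose that $\rho$ exists. Given $M$, compute $A_M$ and its number $n$ of states. List the grammars $G$ of size at most $\rho(n)$, of which there are finitely many up to renaming nonterminals. Decide for each whether $J(G)$ is finite. Let $T^*$ be the greatest length of a word in any of the finite languages $J(G)$, or 0 if there is no such word. If $M$ halts, one of these languages is (2), so $T\le T^*$. Running $M$ for $T^*$ steps thus decides whether it halts. This contradiction proves part 1.

*Part 3.* Keep the equations along $\to$, but change the constants. Require $\phi=0$ on the non-initial records without a predecessor, and on the records without a successor whose configuration is not halting. The assignment that is zero on all records is a solution, and Lemma 10 computes a DFA for the corresponding environment.

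A second solution exists exactly when some path has neither end fixed. Such a path starts at an initial record and ends in a halting configuration, and one exists exactly when $M$ halts. So the environment is determined if and only if $M$ does not halt.

*Part 4.* Valiant and Vazirani (1986) prove that NP = RP if some polynomial-time algorithm accepts all Boolean formulas with exactly one satisfying assignment and rejects all unsatisfiable ones. Write a given formula as a circuit of NAND gates. Take a single-letter variable for each input and each gate, and one more variable $o\in P_0$.

For a gate $z$ with inputs $x,y$, use the triples
$$(x,z,o),\qquad (y,z,o),\qquad (x,y,z).$$
They hold exactly when $\phi(z)=1-\phi(x)\phi(y)$. For the output $z$, add $(z,o,o)$. Solutions now correspond bijectively to satisfying assignments.

Compute $A$ by Lemma 10, in polynomial time. If there is exactly one satisfying assignment, then $L(A)=K_f$ for a determined regular $f$ of polynomial size. An algorithm as in the statement would output a grammar $G$ in polynomial time. By Lemma 4, testing whether $\alpha\mu(x)\beta{+}\in L(G)$ for each input variable $x$ recovers the assignment.

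So run the algorithm with a polynomial time limit, and accept only if it yields a satisfying assignment in this way. This accepts every uniquely satisfiable formula and no unsatisfiable one. □

Part 1 concerns the size of the final hypothesis, so it applies to every learner that outputs automata or context-free grammars, whether or not it builds $A$ first. The lower bounds also hold if observation-equivalence is weakened to equality of observation languages, provided the hypothesis is itself the language of an environment. That proviso is needed. The set of all words whose observations are all accepted by $A$ has the same observation language as the target, and its complement has an NFA with $O(n)$ states. Such a hypothesis may allow both outcomes for an action sequence, so it need not tell a planner whether the sequence succeeds.

Two questions remain open here. One is whether the bound $2^{O(n)}$ holds for every sensor of ambiguity two. The other is which sensors of larger ambiguity, outside the blinking family, admit a computable bound.

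## References

Dana Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2):87–106, 1987.

Pablo Barceló, Diego Figueira, and Rémi Morvan. Separating automatic relations. In *Mathematical Foundations of Computer Science*, 2023. arXiv:2305.08727.

Charles H. Bennett. Logical reversibility of computation. *IBM Journal of Research and Development*, 17(6):525–532, 1973.

Endre Boros, Toshihide Ibaraki, and Kazuhisa Makino. Logical analysis of binary data with missing bits. *Artificial Intelligence*, 107(2):219–263, 1999.

J. Richard Büchi. Weak second-order arithmetic and finite automata. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik*, 6:66–92, 1960.

Antoine Cuvelier and Rémi Morvan. A dichotomy theorem for homomorphism problems on automatic structures. arXiv:2602.18238, 2026.

Jie Fu, Jeffrey Heinz, Adam Jardine, and Herbert G. Tanner. Perception-based grammatical inference for adaptive systems. In *The 12th International Conference on Grammatical Inference: Work in Progress Track*, pages 1–5, 2014.

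Juris Hartmanis. On the succinctness of different representations of languages. *SIAM Journal on Computing*, 9(1):114–120, 1980.

Albert R. Meyer and Michael J. Fischer. Economy of description by automata, grammars, and formal systems. In *12th Annual Symposium on Switching and Automata Theory*, pages 188–191, 1971.

José Oncina and Pedro García. Inferring regular languages in polynomial updated time. In *Pattern Recognition and Image Analysis*, pages 49–61. World Scientific, 1992.

Leslie G. Valiant and Vijay V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93, 1986.
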